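\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\NP}{\textup{\textsf{NP}}}
\newcommand{\PPAD}{\textup{\textsf{PPAD}}}
\newcommand{\FIXP}{\textup{\textsf{FIXP}}}
\newcommand{\PC}{\textup{\textsc{Pure-Circuit}}}
\newcommand{\NOT}{\textup{\textsf{NOT}}}
\newcommand{\AND}{\textup{\textsf{AND}}}
\newcommand{\OR}{\textup{\textsf{OR}}}
\newcommand{\NOR}{\textup{\textsf{NOR}}}
\newcommand{\PURE}{\textup{\textsf{PURIFY}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\mathbf{w}}
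\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}

\title{\PPAD{} versus \FIXP{} for Exact Nash Equilibria\\ in Directed Public Goods Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study exact mixed Nash equilibria of binary public goods games on directed graphs, where all players share one fixed utility function and one fixed price. We determine the complexity of this problem for every utility without ties, apart from the flat, steep and alternating utilities of Papadimitriou and Peng (2023), of which the first two kinds are trivial. If the marginal gains from producing satisfy a linear recurrence of order two, then some equilibrium can be expressed by radicals, and finding an exact symbolic description of one is \PPAD-complete. Otherwise, the problem is \FIXP-complete. Do Dinh and Hollender (2024) asked whether the best-shot game is \FIXP-complete or always has rational equilibria. We show that neither holds, and that the game becomes \FIXP-complete if players value two units of the good instead of one.
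\end{abstract}

\section{Introduction}

A vaccination, a product review or a piece of free software also benefits people who did not pay for it. Who benefits from whom can be recorded in a graph, and this leads to the public goods games on networks introduced by Bramoull\'e and Kranton~\cite{BK07}. We consider the version with an indivisible good and a directed graph. Player $i$ chooses $a_i\in\{0,1\}$ and receives
\[
u_i(a_1,\dots,a_n)=X\Big(a_i+\sum_{j\in N(i)}a_j\Big)-p\cdot a_i ,
\]
where $N(i)$ is the set of in-neighbors of $i$, $X$ is a non-decreasing utility function, and $p$ is the price. Both $X$ and $p$ are fixed, so an instance is just a graph. Incentives are governed by the \emph{gain} $g(k)=X(k+1)-X(k)-p$ from producing when $k$ in-neighbors produce. As usual, we assume that there are no \emph{ties}, i.e., that $g(k)\neq0$ for all $k$. The best-known example is the \emph{best-shot} utility $X(k)=\min\{k,1\}$ with $p\in(0,1)$.

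Pure equilibria are well understood. Papadimitriou and Peng~\cite{PP23} single out three classes of utilities, which they call flat, steep and alternating, and prove that for all other utilities it is \NP-complete to decide whether a pure equilibrium exists. We call these three classes \emph{exceptional}. For pure equilibria on undirected graphs, see~\cite{GN22,KS23,Gil23}.

For mixed equilibria, the known hardness results concern approximation in the best-shot game. Papadimitriou and Peng show that $\eps$-well-supported equilibria are \PPAD-hard to find for a small constant $\eps$, and they conjecture the same for every non-exceptional utility. Do Dinh and Hollender~\cite{DH24} extend the best-shot result to the optimal range $\eps<\min\{p,1-p\}$. Kanellopoulos and Melissourgos~\cite{KM26} give better approximation guarantees when the in-degree is bounded.

An approximate equilibrium, however, can be far from every true equilibrium. The natural class for the exact problem is \FIXP{}, defined by Etessami and Yannakakis~\cite{EY10}. The difference between \PPAD{} and \FIXP{} is the difference between two-player games, whose equilibria can be written down and verified, and three-player games, for which even locating an equilibrium roughly is not known to be in \NP. Do Dinh and Hollender ask where public goods games belong: is the best-shot game \FIXP-complete, or does it always have a rational equilibrium?

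\paragraph*{Our contribution.}
We answer this question for all non-exceptional utilities without ties (Theorem~\ref{thm:main}). The answer depends only on whether there are constants $c_0,c_1$ such that
\begin{equation}\label{eq:rec}
g(k+2)=c_1\,g(k+1)+c_0\,g(k)\qquad\text{for all }k\ge0 .
\end{equation}
If so, there is always an equilibrium in radicals with a short symbolic description, and finding one is \PPAD-complete. If not, the problem is \FIXP-complete, even with bounded in-degree, and every algebraic number in some interval is forced as an equilibrium probability by some graph. The two sides are thus separated unconditionally.

Concave utilities are never alternating, so for concave utilities without ties the classification is complete (Corollary~\ref{cor:concave}). Apart from the trivial cases, they are all \FIXP-complete except for the family $X(k)=ak+b(1-q^k)$. The best-shot utility is a member of this family. It is not \FIXP-hard under the standard reductions, although its equilibria can all be irrational. The utility $X(k)=\min\{k,2\}$ is \FIXP-complete for every rational $p\in(0,1)$. Our gadgets also confirm the conjecture of Papadimitriou and Peng (Theorem~\ref{thm:ppadhard}). We do not classify the alternating utilities.

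\paragraph*{Techniques and related work.}
Hardness proofs for equilibrium problems usually design payoffs that implement addition and multiplication~\cite{DGP09,EY10}. Here the payoffs are given and arbitrary, and the arithmetic still has to be exact. We recover it from projective geometry. The indifference of a player relates any two of her in-neighbors by a M\"obius involution. When \eqref{eq:rec} fails, two further in-neighbors can steer this involution through an open set of involutions. This yields two different local group laws, and a commutator of the two is a translation. Recovering a field from geometry is a classical idea that goes back to von Staudt; see~\cite{PS98} for a general local form. Miltzow and Schmiermann~\cite{MS21} prove $\exists\R$-hardness from addition together with a curved constraint, and note that logarithms linearize multiplication on its own. In our setting addition is not given. Second-order recurrences also mark the tractable cases of some counting problems~\cite{CLX08}.

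When \eqref{eq:rec} holds, the indifference conditions become linear after a change of variable. For the best-shot utility this is the connection with threshold games found in~\cite{PP23}. We then round an approximate solution by linear programming, as in~\cite{EY10}. The general tools for \PPAD-membership~\cite{EY10,FHHH23} need rational data, whereas our change of variable involves logarithms and has poles. We handle the logarithms with Baker's theorem, which was used for exact comparisons in~\cite{ESY14}.

\section{Preliminaries}

We first fix notation for the games, and then recall the two problems that we reduce from.

\subsection{Public Goods Games}

\begin{definition}[Public goods game]
Fix a rational price $p>0$ and a non-decreasing function $X:\Z_{\ge0}\to\Q$ with $X(0)=0$, such that $X(k)$ can be computed in time polynomial in $k$. A \emph{game} is a directed graph on $[n]$ without loops or parallel edges, with the payoffs $u_i$ given above. Its \emph{gain sequence} is $g(k)=X(k+1)-X(k)-p$. We always assume that $g(k)\ne0$ for all $k$.
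\end{definition}

\begin{definition}
The gain sequence is \emph{flat} if $g(0)<0$, \emph{steep} if $g(k)>0$ for all $k$, and \emph{alternating} if $(-1)^kg(k)>0$ for all $k$. In these three cases it is \emph{exceptional}. It \emph{has order two} if \eqref{eq:rec} holds for some reals $c_0,c_1$, which can then be chosen rational.
\end{definition}

For flat $g$ it is an equilibrium that nobody produces, and for steep $g$ that everybody does.

Let $\ell_x=1-x+xT\in\R[T]$, and let $L:\R[T]\to\R$ be the linear map with $L(T^k)=g(k)$. If the in-neighbors of a player produce independently with probabilities $x_1,\dots,x_d$, then her expected gain is
\[
G(x_1,\dots,x_d)=L(\ell_{x_1}\cdots\ell_{x_d}).
\]
We use the same letter for every $d$. The polynomial $G$ is symmetric and affine in each argument, and arguments equal to $0$ can be dropped.

\begin{definition}[Equilibria]
For a profile $\s\in[0,1]^n$, let $\Delta u_i=G\big((s_j)_{j\in N(i)}\big)$. The profile is an \emph{$\eps$-well-supported Nash equilibrium} ($\eps$-WSNE) if, for all $i$,
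\[
\Delta u_i>\eps\implies s_i=1,\qquad \Delta u_i<-\eps\implies s_i=0 .
\]
It is a \emph{Nash equilibrium} if this holds with $\eps=0$.
\end{definition}

We often fix all arguments but two. For a tuple $\w$, put
\[
h_\w(x,y)=G(\w,x,y),\qquad D(\w)=h_\w(0,0)\,h_\w(1,1)-h_\w(0,1)^2 .
\]

\paragraph{Observation.} Write $h_\w=b_0+b_1(x+y)+b_2xy$. Then $D(\w)=b_0b_2-b_1^2$, and
\begin{equation}\label{eq:partials}
\partial_xh_\w\cdot\partial_yh_\w=-D(\w)\qquad\text{at every zero of }h_\w .
\end{equation}
If $D(\w)\neq0$, the equation $h_\w(x,y)=0$ defines a M\"obius involution $y=\sigma_\w(x)$ of the projective line.

\subsection{\PC{} and \FIXP}

An instance of \PC{} consists of nodes and gates. The nodes of a gate are distinct, and every node is an output of exactly one gate. A solution labels the nodes by $0$, $1$ or $\bot$, subject to the following rules. A \NOR{} gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$. A \PURE{} gate has one input and two outputs. Some output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

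\begin{theorem}[\cite{DFHM22}]
\PC{} is \PPAD-complete.
\end{theorem}

The class \FIXP{} consists of the real-valued search problems that reduce to finding a fixed point of a Brouwer map given by a circuit over $\{+,-,\times,/,\max,\min\}$ with rational constants. Reductions are \emph{SL-reductions}: the instance is transformed in polynomial time, and each coordinate of the solution is recovered as a rational affine function, computable in polynomial time, of one coordinate of any solution of the new instance.

\begin{theorem}[\cite{EY10}]
Computing an exact Nash equilibrium of a three-player normal-form game is \FIXP-complete.
\end{theorem}

\section{The Dichotomy}

The symbolic \emph{descriptions} in part (a) are defined in Section~\ref{sec:member}. In the best-shot game, for example, the probability $1-p^{\,q}$ is described by the rational exponent $q$.

\begin{theorem}\label{thm:main}
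Let $g$ be a non-exceptional gain sequence without ties.
\begin{enumerate}[(a)]
\item If $g$ has order two, then every game has a Nash equilibrium whose entries are expressible by radicals and have descriptions of polynomial size. Finding such descriptions is \PPAD-complete. Computing an exact equilibrium is not \FIXP-hard under SL-reductions.
\item If $g$ does not have order two, then computing an exact Nash equilibrium is \FIXP-complete, even when the in-degree is bounded by a constant depending on $g$. Moreover, there is a non-empty open interval $J$ such that every algebraic number in $J$ is the strategy of a designated player in all equilibria of some game.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is Theorem~\ref{thm:fixp}, and the first two claims of (a) follow from Theorems~\ref{thm:ppadhard} and~\ref{thm:member}. For the last claim, consider the map $y\mapsto(y^5+2)/4$ on $[0,1]$. Its fixed points are roots of $y^5-4y+2$. This polynomial is irreducible and has exactly three real roots, so its Galois group is $S_5$. An SL-reduction from this instance would express a root by radicals, which is impossible.
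\end{proof}

\begin{corollary}\label{cor:concave}
Let $X$ be concave, and suppose that $g$ has no ties and is neither flat nor steep. If $X(k)=ak+b(1-q^k)$ with $a\ge0$, $b>0$ and $q\in[0,1)$, where $0^0=1$, then case (a) holds. Otherwise, case (b) holds.
\end{corollary}

\begin{proof}
The sequence $g$ is non-increasing, so it is not alternating. It is bounded below by $-p$, so it has a limit $g_\infty<0$. If \eqref{eq:rec} holds, then taking limits gives $T^2-c_1T-c_0=(T-1)(T-q)$ for some $q$. Hence $g(k+1)-qg(k)$ is constant, and $g(k)-g_\infty=(g(0)-g_\infty)q^k$. This is non-negative and tends to zero, so $q\in[0,1)$. Summing over $k$ gives the stated form of $X$. Conversely, that form makes $g$ a linear combination of $1$ and $q^k$.
\end{proof}

\section{Reduction from \PC}\label{sec:gadgets}

From now on $g$ is non-exceptional. This section sets up the gadgets that both hardness proofs use. Shifting $g$ by source players and solving an equation by a feedback cycle both appear in~\cite{PP23}, and our \AND{} gadget generalizes the \NOR{} gadget of~\cite{DH24}.

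\begin{definition}[Gadget]
A \emph{gadget} is a directed graph with $m\ge0$ input nodes, which have no incoming edges, and a further node called the output. An \emph{equilibrium on input} $\x\in[0,1]^m$ is a profile in which the inputs play $\x$ and all other nodes best-respond. Let $U\subseteq[0,1]^m$. The gadget \emph{computes} $f$ on $U$ if, in every equilibrium on an input $\x\in U$, the output plays $f(\x)$. It \emph{tests} $\varphi$ on $U$ if, in every such equilibrium, the output plays $1$ when $\varphi(\x)>0$ and plays $0$ when $\varphi(\x)<0$.
\end{definition}

A gadget can be attached to any distinct nodes of a larger graph, and equilibria of that graph restrict to equilibria of the gadget. Gadgets can therefore be composed. To feed one value into two inputs of the same gadget we need a \emph{copy} of it, that is, a gadget computing the identity.

\begin{lemma}[Logic]\label{lem:logic}
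There are gadgets for the constants $0$ and $1$, and a \NOT{} gadget that exchanges $0$ and $1$. There is an \AND{} gadget that outputs $1$ on input $(1,1)$ and outputs $0$ on $(0,y)$ and $(y,0)$ for every $y\in[0,1]$. Dually, there is an \OR{} gadget.
\end{lemma}

\begin{proof}
A node without in-neighbors plays $1$, because $g(0)>0$. Since $g$ is not steep, $g(k)>0>g(k+1)$ for some $k$. A node whose in-neighbors are $k$ sources and the input is then a \NOT{} gadget. This also gives the constant $0$.

Since $g$ is not alternating, there is a $k$ for which the signs of $g(k),g(k+1),g(k+2)$ are $(\pm,\mp,\mp)$ or $(\pm,\pm,\mp)$. Consider a node whose in-neighbors are $k$ sources and two inputs. Its gain has one strict sign at a corner of $[0,1]^2$. It has the opposite strict sign at the other three corners, and hence on the two sides that avoid the first corner. Adding \NOT{} gadgets yields \AND{} and \OR.
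\end{proof}

\begin{definition}
A number $c\in[0,1]$ is \emph{available} if $z\mapsto c-z$ can be tested on $[0,1]$. A tuple is available if its entries are.
\end{definition}

The numbers $0$ and $1$ are available, by gadgets with constant output.

\begin{lemma}[Feedback]\label{lem:feedback}
Let $a<b$ be available and let $f:U\to[a,b]$. If $f(\x)-z$ can be tested on $U\times[a,b]$, then it can be tested on $U\times[0,1]$, and $f$ can be computed on $U$.
\end{lemma}

\begin{proof}
Writing $[\varphi]$ for the output of a test for $\varphi$, form
\begin{equation}\label{eq:confine}
\OR\big([a-z],\ \AND([b-z],[f(\x)-z])\big).
\end{equation}
If $z<f(\x)$, then either $z<a$ or both arguments of the \AND{} equal $1$. If $z>f(\x)$, then $[a-z]=0$ and some argument of the \AND{} equals $0$. So \eqref{eq:confine} tests $f(\x)-z$ on $U\times[0,1]$. Now append two \NOT{} gadgets and identify the output of the second with the input $z$. In an equilibrium, $z<f(\x)$ would force $z=1$, and $z>f(\x)$ would force $z=0$. Both are contradictions.
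\end{proof}

We use three consequences without further comment.
\begin{itemize}
\item An available number is played by a designated node in all equilibria of some game. It is thus defined by polynomial inequalities over $\Q$, and so it is algebraic.
\item If $\w$ is available, then $\pm G(\w,\x)$ can be tested on the whole cube.
\item If $\w$ is available and $z\mapsto G(\w,z)$ is non-constant with a root in $[0,1]$, then this root is available.
\end{itemize}

\begin{lemma}[Reflection]\label{lem:reflect}
Let $\w$ and $a<b$ be available, and let $h=h_\w$. Suppose that $h(a,b)=0$ and $h(a,a)h(b,b)<0$. Then values in $[a,b]$ can be copied. Moreover, $h(z,z)$ has a unique root in $(a,b)$, and this root is available.
\end{lemma}

\begin{proof}
Say $h(a,a)>0$. For $x\in[a,b]$ we have $h(x,a)\ge0\ge h(x,b)$, and at least one inequality is strict. So $\sigma_\w(x)\in[a,b]$, and $h(x,z)$ has the sign of $\sigma_\w(x)-z$. By Lemma~\ref{lem:feedback} we can compute $\sigma_\w$ on $[a,b]$, and applying it twice gives a copy. Hence we can test $h(z,z)$ on $[a,b]$. This function is a positive multiple of $(b-z)^2h(a,a)+(z-a)^2h(b,b)$, so it strictly decreases from a positive to a negative value. Its root is available by Lemma~\ref{lem:feedback}.
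\end{proof}

\begin{theorem}\label{thm:ppadhard}
For every non-exceptional $g$ without ties there is a constant $\eps>0$ such that finding an $\eps$-WSNE is \PPAD-hard. The reduction only needs to know which players play $0$ and which play $1$.
\end{theorem}

\begin{proof}
\textbf{Construction.} Let $h$ be the gain of the two-input node in Lemma~\ref{lem:logic}. For the signs $(\pm,\mp,\mp)$, let $t$ be the root of $h(\cdot,0)$ and apply Lemma~\ref{lem:reflect} to $[0,t]$. For the signs $(\pm,\pm,\mp)$, let $t$ be the root of $h(\cdot,1)$ and apply it to $[t,1]$. In both cases we obtain distinct available numbers $t,t'\in(0,1)$. We implement a \PURE{} gate with input $z$ by the two tests $[z-t]$ and $[z-t']$, and a \NOR{} gate by Lemma~\ref{lem:logic}. Every output is followed by two \NOT{} gadgets. Strategies in $(0,1)$ are read as $\bot$.

\textbf{Correctness.} Since $z$ differs from $t$ or from $t'$, every exact equilibrium of a gadget satisfies its gate. Suppose that one of the two gadgets has $\eps$-well-supported profiles that violate its gate for arbitrarily small $\eps$. Pass to a convergent sequence of them along which the input labels are constant. The limit is an exact equilibrium on the limit input, and pure inputs keep their values. So the test outputs that the gate needs have the required pure values in the limit. For small $\eps$ they are close to these values. The gains of the following \NOT{} nodes are then bounded away from zero, and these nodes play the correct pure strategies. This is a contradiction.
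\end{proof}

\section{Membership in \PPAD}\label{sec:member}

In this section $g$ has order two. It is not a geometric sequence, since those are exceptional or have ties. According to the roots of $T^2-c_1T-c_0$, there are three cases. In each we define a coordinate $\theta$ with $\theta(0)=0$, and we write $S=\sum_j\theta(x_j)$.
\begin{enumerate}[(i)]
\item \emph{Distinct real roots.} Here $g(k)=Ar^k+A'r'^k$ with $AA'\ne0$, and
\[
G(\x)=A\prod_j\ell_{x_j}(r)+A'\prod_j\ell_{x_j}(r'),\qquad \theta(x)=\log\left|\frac{\ell_x(r)}{\ell_x(r')}\right| .
\]
\item \emph{A double root.} Here $g(k)=(A+Bk)r^k$ with rational $A,B,r$ and $Br\neq0$, and
\[
G(\x)=(A+BS)\prod_j\ell_{x_j}(r),\qquad \theta(x)=\frac{rx}{\ell_x(r)} .
\]
\item \emph{Non-real roots.} Here $g(k)=\operatorname{Re}(Ar^k)$ with $\operatorname{Im}r>0$ and $A\ne0$, and
\[
G(\x)=|A|\cos(\arg A+S)\prod_j|\ell_{x_j}(r)|,\qquad \theta(x)=\arg\ell_x(r)\in[0,\pi).
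\]
\end{enumerate}

Call $x\in[0,1]$ \emph{singular} if $\ell_x$ vanishes at one of the roots. There are at most two singular points. The components of the rest of $[0,1]$ are the \emph{arcs}. On each arc $\theta$ is strictly monotone, and it tends to $\pm\infty$ at singular ends. If the arcs containing the $x_j$ are fixed, then the sign of $G(\x)$ depends only on $S$. It can change only at the \emph{critical values}, which in the three cases are $\log|A'/A|$, $-A/B$, and $\pi/2-\arg A+\pi\Z$.

Let $\Lambda\subset\R$ be the additive group generated by the critical values, by $\theta(1)$ if $1$ is not singular, and additionally by $\log2$ in case (i) and by $1$ in case (ii). It is non-zero and finitely generated. Fix a $\Z$-basis $\omega_1,\dots,\omega_m$ with $\omega_1>0$.

\begin{theorem}[{\cite[Theorem 3.1]{Bak75}}]
Let $\lambda_1,\dots,\lambda_m$ be complex numbers such that every $e^{\lambda_j}$ is algebraic. There is a constant $C$ such that, for all $H\ge2$ and all integers $|b_j|\le H$, the number $\sum_jb_j\lambda_j$ is either zero or has modulus at least $H^{-C}$.
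\end{theorem}

This applies to the $\omega_j$ in case (i) and to the $\mathrm{i}\omega_j$ in case (iii). In case (ii) the bound is trivial. In particular, the sign of a rational combination of the $\omega_j$ can be computed in polynomial time.

\begin{definition}[Description]
A \emph{description} of $x\in[0,1]$ either names $x$ as a singular point, or consists of the arc of $x$ and rationals $q_1,\dots,q_m$ with $\theta(x)=\sum_jq_j\omega_j$.
\end{definition}

Given descriptions, we can recognize the values $0$ and $1$ and compute the sign of $G$ in polynomial time. So a described equilibrium can be verified exactly. A described number $x$ is also expressible by radicals. In case (ii) it is rational. In the other cases, with $r'=\bar r$ in case (iii), $x$ is singular or a positive integer power of $\ell_x(r)/\ell_x(r')$ lies in the field $\Q(r)$, which has degree at most two.

\begin{theorem}\label{thm:member}
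Let $g$ be non-exceptional, without ties, and of order two. Then every game has a Nash equilibrium whose entries have descriptions of polynomial size, and finding one is in \PPAD.
\end{theorem}

\begin{proof}
\textbf{Construction.} Fix an integer $K_0\ge2$ that exceeds by at least $2$ both $|\theta(1)|$, if defined, and the absolute value of the critical value in cases (i) and (ii). Let $K_j=(4n)^jK_0$. Let $\delta=2^{-N}\omega_1\le1$, where $N$ is a sufficiently large polynomial in $n$. The \emph{grid} consists of $0$, $1$, the singular points, and all $x$ with $\theta(x)\in\delta\Z$ and $|\theta(x)|\le K_{n+1}+1$. Number its points $0,\dots,R$ from left to right. A description of a grid point can be computed from its number in polynomial time. Two consecutive grid points either lie on one arc at $\theta$-distance at most $\delta$, or one is singular and the other has $|\theta|\ge K_{n+1}$.

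For a grid profile $\vv$, give player $i$ the label $+1$ if $v_i=0$ and the label $-1$ if $v_i=1$. Otherwise, the label is $+1$ if $\Delta u_i\ge0$ and $-1$ if $\Delta u_i<0$. Adding the label vector maps $\{0,\dots,R\}^n$ to itself. Interpolate this map linearly over Kuhn's triangulation. The result is a Lipschitz self-map of $[0,R]^n$ that can be evaluated in polynomial time. Finding a point that it moves by at most $1/2$ in every coordinate is in \PPAD~\cite{Pap94,EY10}.

Let $\Sigma$ be the set of profiles at the vertices of a simplex containing such a point. They differ by at most one grid step in each coordinate, and every player receives both labels in $\Sigma$. We turn $\Sigma$ into an exact equilibrium $\s$ in polynomial time.

\textbf{Requirements.} For each player $i$, pick a profile in $\Sigma$ where her label is $+1$. If she plays $0$ there, we require $s_i=0$, and otherwise we require $\Delta u_i(\s)\ge0$. Likewise, pick a profile where her label is $-1$. If she plays $1$ there, we require $s_i=1$, and otherwise $\Delta u_i(\s)\le0$. Each requirement holds at some profile of $\Sigma$, its \emph{witness}. Any $\s$ that meets all requirements is a Nash equilibrium.

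\textbf{Players near a singular point.} Fix $\vv\in\Sigma$. For some $j\in\{0,\dots,n\}$, no value $|\theta(v_i)|$ lies in $(K_j,K_{j+1}]$. Put $K=K_j$. Call player $i$ \emph{low} if $v_i$ is non-singular and $|\theta(v_i)|\le K$, and \emph{high} otherwise. Throughout $\Sigma$, a low player stays on one arc and has $|\theta|\le K+1$. A high player is either at a singular point or has $|\theta|\ge4nK-1$. In the second situation we associate with her the end of her arc at which $\theta$ tends to the infinity of the same sign. The singular point obtained in this way is the same throughout $\Sigma$, and we let $s_i$ be this point. This meets any requirement $s_i=1$ on a high player, since $1$ must then be her singular point. The requirement $s_i=0$ does not arise for her.

Suppose that $i$ has a high in-neighbor. We claim that, wherever the low players are placed on their arcs, $\Delta u_i(\s)$ is either zero or has the strict sign that $\Delta u_i$ has throughout $\Sigma$. Her gain requirements then hold automatically. Note that in $\Sigma$ a high term of $S$ exceeds all low terms together, in absolute value, by at least $4nK-1-n(K+1)\ge K_0$.
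\begin{itemize}
\item In case (i), if the high in-neighbors are placed at zeros of both $\ell_x(r)$ and $\ell_x(r')$, then $\Delta u_i(\s)=0$. Otherwise, say they are all placed at the zero of $\ell_x(r)$. Then the first term of $G$ vanishes at $\s$, and throughout $\Sigma$ it is smaller in absolute value than the second term. The factors of the second term have the same signs in all these profiles.
\item In case (ii), two high in-neighbors give $\Delta u_i(\s)=0$. Suppose that there is just one, playing $x$. Then the gain is $\big(Brx+\ell_x(r)(A+BS')\big)\Pi'$, where $S'$ and $\Pi'$ are the sum of $\theta$ and the product of $\ell(r)$ over the low in-neighbors. Both at $\s$ and in $\Sigma$ the term $Brx$ dominates, so the sign is that of $Br\,\Pi'$, which depends only on the arcs.
\item In case (iii) there are no high players.
\end{itemize}

\textbf{The remaining players.} We treat the values $\theta_i=\theta(s_i)$ of the low players as unknowns. Staying on the given arc is a linear condition on $\theta_i$, and so are the requirements $s_i=0$ and $s_i=1$. Consider a gain requirement of a player whose in-neighbors are all low. It holds exactly when $S$ lies in a union of closed intervals whose finite endpoints are critical values. We impose the interval that contains the value of $S$ at the witness. Altogether we obtain a system $M\boldsymbol\theta\le\mathbf b$. The entries of $M$ lie in $\{0,\pm1\}$, and those of $\mathbf b$ lie in $\Lambda$ with coefficients $O(n)$. The vector $\theta(\vv)$ violates each inequality by at most $n\delta$.

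Suppose that the system is infeasible. By Farkas' lemma and Cramer's rule, there is an integer vector $\y\ge0$ with $\|\y\|_1\le(n+1)!$, $\y^\top M=0$ and $\y^\top\mathbf b<0$. Baker's theorem gives $\y^\top\mathbf b\le-2^{-O(n\log n)}$. Evaluating at $\theta(\vv)$ gives $\y^\top\mathbf b\ge-n\delta(n+1)!$. These bounds contradict each other when $N$ is large enough.

Being feasible, the system has a \emph{basic} solution, obtained by solving a non-singular square subsystem with equality and setting the other unknowns to zero. Whether a given subsystem yields a feasible point depends on the signs of elements of $\Lambda$ with coefficients $2^{O(n\log n)}$. By Baker's theorem, these signs are preserved when the $\omega_j$ are replaced by rational approximations with polynomially many bits. Linear programming on the approximate system therefore finds a suitable subsystem. Solving it with the true right-hand side gives the required descriptions.
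\end{proof}

\paragraph{The best-shot game.} Here $G(\x)=\prod_j(1-x_j)-p$, so we are in case (i) with $\theta(x)=\log(1-x)$. All entries of $\mathbf b$ lie in $\{0,\pm\log p\}$. Hence every entry of the equilibrium found above is $1$ or has the form $1-p^{\,q}$ with $q$ rational. Radicals cannot be avoided: Lemma~\ref{lem:reflect} on $[0,1-p]$ shows that $1-\sqrt p$ is available. For $p=1/2$, this gives a game without a rational equilibrium.

\section{Reduction from Three-Player Games}

In this section $g$ does not have order two.

\begin{theorem}\label{thm:fixp}
Let $g$ be non-exceptional, without ties, and not of order two. Then computing an exact Nash equilibrium is \FIXP-complete, even when the in-degree is bounded by a constant depending on $g$. Moreover, all algebraic numbers in some non-empty open interval are available.
\end{theorem}

We first show that the available numbers are dense somewhere. We use them to reach a non-degenerate zero of $G$, and near this zero we construct addition and multiplication. All choices made before the final reduction depend only on $g$.

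\subsection{Dense Sets of Constants}

\begin{lemma}\label{lem:triple}
There is an available tuple $\w$ with $h_\w(0,0)\,h_\w(0,1)<0$ and $D(\w)<0$.
\end{lemma}

\begin{proof}
Call $\gamma$ a \emph{derived sequence} if $\gamma(k)=G(\w,1,\dots,1)$, with $k$ ones, for some available $\w$. If $c$ is available, then $\gamma_c(k)=(1-c)\gamma(k)+c\gamma(k+1)$ is also derived. Suppose that the lemma fails. Then, for every derived $\gamma$ and every $k$,
\begin{equation}\label{eq:star}
\gamma(k)\gamma(k+1)<0\implies\gamma(k)\gamma(k+2)\ge\gamma(k+1)^2 .
\end{equation}

Let $\gamma(j)\gamma(j+1)<0$. By \eqref{eq:star}, the signs of $\gamma$ alternate from index $j$ on, and the available numbers $t_k=\gamma(k)/(\gamma(k)-\gamma(k+1))$ satisfy $t_j\ge t_{j+1}\ge\cdots$. Suppose that $t_m>t_{m+1}$ for some $m\ge j+1$, and take $c=t_{m+1}$. Then $\gamma_c(m-1)\gamma_c(m)<0$ and $\gamma_c(m+1)=0$, contradicting \eqref{eq:star}. Hence $t_{j+1}=t_{j+2}=\cdots$, which means that $\gamma$ is geometric from index $j+1$ on.

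We now show by induction on $j$ that a derived sequence with $\gamma(0),\dots,\gamma(j)>0>\gamma(j+1)$ is geometric from index $1$ on. The case $j=0$ was just proved. For $j\ge1$, apply Lemma~\ref{lem:reflect} on $[t_j,1]$ to the function $h$ with corner values $\gamma(j-1),\gamma(j),\gamma(j+1)$. It gives an available $c\in(t_j,1)$. Then $\gamma_c(0),\dots,\gamma_c(j-1)>0>\gamma_c(j)$, so $\gamma_c$ is geometric from index $1$ on.

Let $\tilde\gamma$ be the geometric sequence that agrees with $\gamma$ from index $j+1$ on. Since $c\neq t_{j+1}$, the geometric sequence $\tilde\gamma_c$ is non-zero. It agrees with $\gamma_c$ for large $k$, and hence for all $k\ge1$. As $c<1$, downward induction on $k$ gives $\gamma(k)=\tilde\gamma(k)$ for all $k\ge1$. This completes the induction on $j$.

In particular $g$ is geometric from index $1$ on. So it has order two, a contradiction.
\end{proof}

Let $\Omega\subseteq(0,1)$ be the open set of points that have a neighborhood in which the available numbers are dense.

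\begin{lemma}\label{lem:dense}
For the tuple $\w$ of Lemma~\ref{lem:triple}, the function $h_\w$ takes both signs on $\Omega^2$.
\end{lemma}

\begin{proof}
Let $H(x,y,z)=\pm G(\w,x,y,z)$ and $h(x,y)=H(x,y,0)$, with the sign chosen so that $h(0,0)>0$. Let $t\in(0,1)$ be the root of $h(\cdot,0)$. Then
\[
h(t,t)=t\,h(t,1)=\frac{t\,D(\w)}{h(0,0)-h(0,1)}<0 ,
\]
so Lemma~\ref{lem:reflect} applies to $[0,t]$. Use the coordinate $\hat x=Cx/(t-x)\in[0,\infty]$ on this interval. We have $H(0,0,0)>0$, $H(t,0,0)=0$ and $H(t,t,0)<0$. Interpolating from the corners of $[0,t]^3$, we can therefore choose $C>0$ so that, on $[0,t)^3$, the function $H$ has the sign of
\[
1-\hat x\hat y-\hat y\hat z-\hat z\hat x+\nu\,\hat x\hat y\hat z
\]
for some $\nu\in\R$. Also, $H(t,t,z)$ has the sign of $\nu\hat z-1$.

We now refer to points by this coordinate. The point $1$ is available by Lemma~\ref{lem:reflect}. If $\nu>1$, then $1/\nu$ is available as the root of $H(t,t,\cdot)$. So $E=1/\max\{1,\nu\}$ is available. On $[0,E]^2$ define
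\[
\hat x\oplus\hat y=\frac{\hat x+\hat y-\nu\hat x\hat y}{1-\hat x\hat y}\in[0,\infty].
\]
This operation is symmetric and continuous, and it is infinite only at $(1,1)$. It is strictly increasing in each argument, since its derivative in $\hat x$ has numerator $1-\nu\hat y+\hat y^2>0$. Hence, for $\hat a<\hat b$ in $[0,E]$, there is a unique \emph{midpoint} $\hat m\in(\hat a,\hat b)$ with $\hat m\oplus\hat m=\hat a\oplus\hat b$, and it depends continuously on $\hat a$ and $\hat b$.

If $a$ and $b$ are available, then so is their midpoint. Indeed, the root $z$ of $H(a,b,\cdot)$, given by $\hat z=1/(\hat a\oplus\hat b)$, is available. Using a copy of $x$, we can test $H(x,x,z)$ on $[a,b]$, and this function has the sign of $\hat m-\hat x$. So Lemma~\ref{lem:feedback} applies.

The closure of the set of available points in $[0,E]$ thus contains $0$ and $E$ and is closed under midpoints. It therefore has no gaps. So $\Omega$ contains all small positive numbers. The involution $\sigma_\w$ preserves availability on $[0,t]$ and exchanges $0$ and $t$, so $\Omega$ also contains all numbers slightly below $t$. Since $h(0,0)>0>h(t,t)$, the lemma follows.
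\end{proof}

\subsection{A Non-degenerate Zero}

Call a point \emph{good} if it lies in $\Omega$ and has a neighborhood $U$ such that $x-z$ can be tested on $U\times[0,1]$. The good points form an open set. Near a good point, values can be compared, and by Lemma~\ref{lem:feedback} they can be copied.

For a tuple $\w$, define a bilinear form on the polynomials of degree at most two by
\[
\langle P,Q\rangle_\w=L\Big(P\,Q\prod_j\ell_{w_j}\Big),\qquad\text{so that}\qquad G(\w,x_1,x_2,x_3,x_4)=\langle\ell_{x_1}\ell_{x_2},\ell_{x_3}\ell_{x_4}\rangle_\w .
\]

\begin{lemma}\label{lem:base}
There are an available tuple $\w$ and good available points $a_1\neq a_2$, $c$ and $c'$ such that $G(\w,a_1,a_2,c,c')=0$, $D(\w,a_1,a_2)\ne0$, and $\langle\cdot,\cdot\rangle_\w$ is non-degenerate.
\end{lemma}

\begin{proof}
We use the following rule to find new points of $\Omega$.
\begin{quote}
(R) Let $\w$ be available, let $y$ and the entries of $\vv$ lie in $\Omega$, and let $z\in(0,1)$. If $G(\w,\vv,y,z)=0$ and $D(\w,\vv)\neq0$, then $z\in\Omega$.
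\end{quote}
Indeed, by \eqref{eq:partials}, the root $z$ is locally a smooth function of $(\vv,y)$ with non-zero gradient. This function is open, and it maps available tuples to available numbers.

\textbf{Step 1: for all large $d$, $G$ takes both signs on $\Omega^d$.} Pad the tuple of Lemma~\ref{lem:triple} with zeros to obtain $(w_1,\dots,w_{d-2})$. We show by downward induction on $j$ that $G(w_1,\dots,w_j,\cdot)$ takes both signs on $\Omega^{d-j}$. For $j=d-2$ this is Lemma~\ref{lem:dense}.

For the step, let $\w'=(w_1,\dots,w_{j-1})$, and let $G(\w',w_j,\vv)$ have a given strict sign, where $\vv\in\Omega^{d-j}$. The polynomial $D(\w',\cdot)$ in $d-j-1$ variables is non-zero at $(w_j,\dots,w_{d-2})$. After perturbing $\vv$, we may thus assume that $D(\w',v_1,\dots,v_{d-j-1})\neq0$. If the affine function $z\mapsto G(\w',z,\vv)$ has no root in $(0,1)$, then it has the given sign on all of $\Omega$. Otherwise its root lies in $\Omega$ by (R), and it takes both signs on $\Omega$.

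\textbf{Step 2: $G$ has a zero in $\Omega^d$ at which no partial derivative vanishes.} Take two points of $\Omega^d$ where $G$ has opposite signs, and pass from one to the other by replacing one coordinate at a time. After perturbing the two points, $G$ is non-zero at each of the $d+1$ tuples visited, and $D$ is non-zero on all their subtuples of length $d-2$. In some step the sign changes, so the corresponding segment contains a zero. This zero lies in $\Omega^d$ by (R). Applying \eqref{eq:partials} to the moving coordinate and each other coordinate shows that all partial derivatives are non-zero there.

\textbf{Step 3: for all large $m$, the Gram determinant of $\langle\cdot,\cdot\rangle_\w$ is a non-zero polynomial in $\w\in\R^m$.} Consider the three functionals $Q\mapsto L(Q),L(QT),L(QT^2)$ on $\R[T]$. They are linearly independent, because a dependence would be a recurrence of order at most two for $g$. So they take the values $0,0,1$ at some $Q$, and then $\det\big(L(QT^{i+j})\big)_{0\le i,j\le2}=-1$. Perturb $Q$ so that $Q(1)\neq0$ while the determinant stays non-zero. Every complex number other than $1$ is the root of some $\ell_w$ with $w\in\mathbb C$, and $\ell_0=1$. Hence, for every $m\ge\deg Q$, the polynomial $Q$ is a scalar multiple of $\ell_{w_1}\cdots\ell_{w_m}$ for some $\w\in\mathbb C^m$. The Gram determinant does not vanish at this $\w$.

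\textbf{Step 4.} Take $d$ large and name the coordinates $(\w,a_1,a_2,c,c')$. Near the zero from Step 2, the zero set of $G$ is a graph over any $d-1$ of the coordinates. So a non-zero polynomial that omits some variable is non-zero on a dense open part of it. We apply this to $a_1-a_2$ and to the determinant of Step 3. Within this open part, choose a zero with $d-1$ available coordinates. The last coordinate is then available too. By \eqref{eq:partials}, $D$ is non-zero on all subtuples of length $d-2$.

It remains to see that each coordinate $x_0$ is good. Pair it with another coordinate $y_0$ and fix the rest. This gives a function $h$ whose involution $\sigma$ exchanges $x_0$ and $y_0$. For $x$ near $x_0$ or near $y_0$, the affine function $h(x,\cdot)$ has a non-zero slope of locally constant sign. So $\sigma$ can be computed near $x_0$ by Lemma~\ref{lem:feedback}, and $\pm h(\sigma(x),z)$ has the sign of $x-z$ for all $z\in[0,1]$.
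\end{proof}

\subsection{Addition and Multiplication}

Gadgets are closed under the implicit function theorem.

\begin{lemma}\label{lem:implicit}
Let $k\in\{1,2\}$, and let $\varphi_1,\dots,\varphi_k$ be smooth functions of $(\x,\z)\in\R^m\times\R^k$. Suppose that they can be tested near a common zero $(\x^0,\z^0)$ with good coordinates, and that their Jacobian with respect to $\z$ is invertible there. Then the local solution $\z(\x)$ can be computed near $\x^0$. If $m=0$ and $k=1$, then $z^0$ is available.
\end{lemma}

\begin{proof}
For $k=1$, choose available $a<z^0<b$ close to $z^0$. For $\x$ close to $\x^0$ and $z\in[a,b]$, the function $\pm\varphi_1(\x,z)$ has the sign of $z(\x)-z$. So Lemma~\ref{lem:feedback} applies. For $k=2$, reorder so that $\partial\varphi_1/\partial z_1\ne0$, and compute the solution $z_1=\zeta(\x,z_2)$ of $\varphi_1=0$. Then $\varphi_2(\x,\zeta(\x,z_2),z_2)$ can be tested. Its derivative in $z_2$ is the Jacobian determinant divided by $\partial\varphi_1/\partial z_1$. We apply the first case again.
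\end{proof}

Fix the data of Lemma~\ref{lem:base}. The next lemma is the core of the proof.

\begin{lemma}\label{lem:ring}
There is a M\"obius map $\mu$ with real algebraic coefficients and $\mu(c)=0$ such that the functions $\mu^{-1}(\mu(x)\pm\mu(y))$ and $\mu^{-1}(\mu(x)\mu(y))$ can be computed near $(c,c)$.
\end{lemma}

\begin{proof}
Write $F=G(\w,\cdot,\cdot,\cdot,\cdot)$. For $(x_1,x_2)$ near $(a_1,a_2)$, let $\sigma_{x_1,x_2}$ be the involution defined by $F(x_1,x_2,\cdot,\cdot)=0$. By Lemma~\ref{lem:implicit}, we can compute $\sigma_{x_1,x_2}(x)$ from $(x_1,x_2,x)$ when $x$ is near $c$, and also when $x$ is near $c'$. The involution $\sigma=\sigma_{a_1,a_2}$ exchanges $c$ and $c'$ and has at most two fixed points. Choose an available $\alpha\notin\{c,c'\}$ near $c$ such that $\beta_0=\sigma(\alpha)$ is good and differs from $\alpha$. Then $\beta_0\notin\{c,c'\}$ as well.

\textbf{Steering the involution.} Consider the equations
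\begin{equation}\label{eq:steer}
F(x_1,x_2,\alpha,\beta)=0,\qquad F(x_1,x_2,y,c')=0 .
\end{equation}
They hold at $(x_1,x_2,\beta,y)=(a_1,a_2,\beta_0,c)$. We claim that their Jacobian with respect to $(x_1,x_2)$ is invertible there. The functionals $\langle\cdot,\ell_\alpha\ell_{\beta_0}\rangle_\w$ and $\langle\cdot,\ell_c\ell_{c'}\rangle_\w$ are independent, because the form is non-degenerate and $\alpha\notin\{c,c'\}$. Both vanish at $\ell_{a_1}\ell_{a_2}$. Since $a_1\neq a_2$ and $\ell_x(1)=1$, the polynomials
\[
\ell_{a_1}\ell_{a_2},\qquad(T-1)\ell_{a_2},\qquad(T-1)\ell_{a_1}
\]
form a basis. So the values of the two functionals on the last two basis vectors form an invertible matrix. As $\partial\ell_x/\partial x=T-1$, this matrix is the Jacobian. By Lemma~\ref{lem:implicit}, we can compute the solution $(x_1,x_2)$ of \eqref{eq:steer} for $(\beta,y)$ near $(\beta_0,c)$.

\textbf{Two group laws.} Fix an available $\beta$ close to $\beta_0$, and let $\rho_y$ be the involution $\sigma_{x_1,x_2}$ for this solution. It exchanges $\alpha$ with $\beta$, and $y$ with $c'$. Put
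\[
\xi(x)=\frac{x-c}{x-\alpha},\qquad\lambda=-\frac1{\xi(\beta)},\qquad u(x)=1+\lambda\,\xi(x).
\]
Then $u(c)=1$, $u(\beta)=0$ and $u(\alpha)=\infty$. A M\"obius map that exchanges $0$ and $\infty$ has the form $u\mapsto\text{const}/u$. Therefore $u(\rho_y(x))=u(y)u(c')/u(x)$, and
\[
u\big(\rho_y(\rho_c(x))\big)=u(x)\,u(y).
\]
We can compute $\rho_y(\rho_c(x))$ for $(x,y)$ near $(c,c)$. In the coordinate $\xi$, this is the operation
\[
f_\eta(\xi)=\xi+\eta+\lambda\xi\eta
\]
near $(\xi,\eta)=(0,0)$. A second choice of $\beta$ leaves the coordinate $\xi$ unchanged and gives the operation $\tilde f_\eta(\xi)=\xi+\eta+\tilde\lambda\xi\eta$ with $\tilde\lambda\ne\lambda$.

\textbf{Their commutator.} By Lemma~\ref{lem:implicit}, the inverses $f_\eta^{-1}(\xi)$ and $\tilde f_\eta^{-1}(\xi)$ can also be computed near $(0,0)$. Fix an available point whose coordinate $\eta_0\neq0$ is sufficiently small. Direct expansion gives
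\[
f_\eta(\tilde f_{\eta_0}(\xi))-\tilde f_{\eta_0}(f_\eta(\xi))=\tau\eta,\qquad\text{where }\tau=(\lambda-\tilde\lambda)\eta_0\neq0 .
\]
So $f_\eta\circ\tilde f_{\eta_0}\circ f_\eta^{-1}\circ\tilde f_{\eta_0}^{-1}$ maps $\xi$ to $\xi+\tau\eta$, and we can compute this near $(0,0)$. Taking $\xi=0$ gives $\eta\mapsto\tau\eta$, and Lemma~\ref{lem:implicit} gives its inverse. We thus obtain $\xi+\eta$, then $\xi-\eta$ by Lemma~\ref{lem:implicit}, and finally $\lambda\xi\eta=f_\eta(\xi)-(\xi+\eta)$. The lemma follows with $\mu=\lambda\xi$. Its coefficients are algebraic because $\alpha$, $\beta$ and $c$ are available.
\end{proof}

An SL-reduction needs arithmetic on the probabilities themselves, so we now remove $\mu$.

\begin{lemma}\label{lem:poly}
There is an open interval $J\subset(0,1)$ containing $c$ such that every integer polynomial $P(x_1,\dots,x_n)$ can be tested on $J^n$. The in-degree of the gadget is bounded by a constant depending on $g$. If $P$ has bounded degree, the gadget can be constructed in polynomial time. Every algebraic number in $J$ is available.
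\end{lemma}

\begin{proof}
Say that a node playing $x$ \emph{stores} $\mu(x)$. Choose an integer $N\ge2$ so large that $\kappa=1/N$ has the following properties: all points storing a number in $[-6\kappa,6\kappa]$ are good, and the gadgets of Lemma~\ref{lem:ring} work on stored numbers in $[-3\kappa,3\kappa]$. The sign of a stored number can be tested, because $c$ is available.

For $s$ near $\kappa$, we can compute $Ns^2-s$ by squaring and repeated addition. This polynomial has a simple root at $\kappa$. By Lemma~\ref{lem:implicit}, we can store the constant $\kappa$.

Next, let $P$ be an integer polynomial, and let $s_1,\dots,s_n\in[-\kappa,\kappa]$ be stored. Choose the least $m\ge1$ such that the absolute values of the coefficients of $P$ sum to at most $N^{m-1}$. Compute $\kappa^m$, multiply it by each coefficient through doubling and adding, multiply by the variables of the corresponding monomial, and add the results. This stores $\kappa^mP(s_1,\dots,s_n)$, and all intermediate values lie in $[-\kappa,\kappa]$. So we can test $P$ on stored numbers, with polynomially many fixed gadgets if the degree is bounded. Applying Lemma~\ref{lem:implicit} to minimal polynomials, we can store every algebraic constant in $(-\kappa,\kappa)$.

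Write $\mu^{-1}(s)=(b_0+b_1s)/(b_2+b_3s)$, with algebraic coefficients scaled into $(-\kappa,\kappa)$. Here $b_2\ne0$. If $s=\mu(x)$, the equation
\[
(b_2+b_3s)\,s'-\kappa\,(b_0+b_1s)=0
\]
has the solution $s'=\kappa x$. By Lemma~\ref{lem:implicit}, there is an open interval $J\ni c$ of good points on which a node playing $x$ can be turned into a node storing $\kappa x$. Now $P(\x)=P(Ns'_1,\dots,Ns'_n)$ is an integer polynomial in stored numbers, so it can be tested on $J^n$. The last claim follows from Lemma~\ref{lem:implicit}, applied to minimal polynomials once more.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixp}}

\begin{proof}
The claim about algebraic numbers is part of Lemma~\ref{lem:poly}. For membership, the equilibria are exactly the fixed points of the map $s_i\mapsto\max\{0,\min\{1,s_i+\Delta u_i\}\}$. Expanding $\prod_j\ell_{s_j}$ one factor at a time gives a circuit of polynomial size for $\Delta u_i$. For hardness, take a three-player game.

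\textbf{A system of sign conditions.} Introduce a variable $y_{ij}\in[0,1]$ for strategy $j$ of player $i$, and a variable $v_i\in[0,1]$ for each player. Let $U_{ij}$ be the expected payoff of strategy $j$, viewed as a quadratic polynomial in the variables of the other two players. Scale these polynomials by a common positive factor and add $1/2$, so that they take values in $(0,1)$ on the whole cube. Assign the polynomial $U_{ij}-v_i$ to the variable $y_{ij}$, and the polynomial $\sum_jy_{ij}-1$ to the variable $v_i$. Listing all variables as $z_1,\dots,z_n$ and their polynomials as $Q_1,\dots,Q_n$, we ask for $\z\in[0,1]^n$ with
\begin{equation}\label{eq:box}
Q_k(\z)>0\implies z_k=1,\qquad Q_k(\z)<0\implies z_k=0 .
\end{equation}
Every solution gives a Nash equilibrium. If $\sum_jy_{ij}>1$, then $v_i=1$ and all $y_{ij}=0$. If $\sum_jy_{ij}<1$, then $v_i=0$ and all $y_{ij}=1$. Both are impossible, so the $y_{ij}$ form mixed strategies. If $y_{ij}>0$, then every other strategy $j'$ has $y_{ij'}<1$, and hence $U_{ij}\ge v_i\ge U_{ij'}$.

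\textbf{Construction.} Fix rationals $a<b$ in $J$. They are available by Lemma~\ref{lem:poly}. Substitute $z_k=(x_k-a)/(b-a)$ in each $Q_k$ and clear denominators, obtaining integer polynomials $P_k(\x)$ with the same signs. Create a node $x_k$ for every variable. For each $k$, build
\[
\OR\big([a-x_k],\ \AND([b-x_k],[P_k(\x)])\big),
\]
append two \NOT{} gadgets, and identify the output of the second with $x_k$. The graph has polynomial size and bounded in-degree.

\textbf{Correctness.} Consider any equilibrium. If $x_k<a$, then $x_k=1$, and if $x_k>b$, then $x_k=0$, whatever the test for $P_k$ outputs. Both are contradictions. So $\x\in[a,b]^n\subseteq J^n$, and all tests work correctly. If $P_k(\x)>0$ and $x_k<b$, then $x_k=1$, which is impossible. If $P_k(\x)<0$ and $x_k>a$, then $x_k=0$, which is also impossible. Thus the numbers $z_k=(x_k-a)/(b-a)$ satisfy \eqref{eq:box}, and we have an SL-reduction.
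\end{proof}

\section{Open Problems}

Three questions remain that our methods do not settle.
\begin{itemize}
\item What happens for alternating utilities? Our hardness proofs fail for them because Lemma~\ref{lem:logic} gives no \AND{} gadget. Some of them are easy. For $g(k)=(-1)^k$, repeatedly fix a best response for a player whose in-neighbors are all fixed, and let the remaining players play $1/2$. Is every alternating sequence that does not have order two \FIXP-complete?
\item Is the exact best-shot problem still in \PPAD{} when each player has her own price? The conditions remain linear in logarithms, but the number of logarithms is no longer constant, so the form of Baker's theorem used here does not suffice.
\item Is there a similar classification on undirected graphs? There, a gadget also influences its own inputs.
\end{itemize}

\begin{thebibliography}{DFHM22}

\bibitem[Bak75]{Bak75} A. Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.

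\bibitem[BK07]{BK07} Y. Bramoull\'e and R. Kranton. Public goods in networks. \emph{Journal of Economic Theory}, 135(1):478--494, 2007.

\bibitem[CLX08]{CLX08} J.-Y. Cai, P. Lu, and M. Xia. Holographic algorithms by Fibonacci gates and holographic reductions for hardness. In \emph{FOCS}, 2008.

\bibitem[DFHM22]{DFHM22} A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022.

\bibitem[DGP09]{DGP09} C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing}, 39(1):195--259, 2009.

\bibitem[DH24]{DH24} J. Do Dinh and A. Hollender. Tight inapproximability of Nash equilibria in public goods games. arXiv:2402.14198, 2024.

\bibitem[ESY14]{ESY14} K. Etessami, A. Stewart, and M. Yannakakis. A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. \emph{ACM Transactions on Computation Theory}, 6(2), 2014.

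\bibitem[EY10]{EY10} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 39(6):2531--2597, 2010.

\bibitem[FHHH23]{FHHH23} A. Filos-Ratsikas, K. A. Hansen, K. H{\o}gh, and A. Hollender. PPAD-membership for problems with exact rational solutions: A general approach via convex optimization. arXiv:2312.01237, 2023.

\bibitem[Gil23]{Gil23} M. Gilboa. A characterization of complexity in public goods games. arXiv:2301.11580, 2023.

\bibitem[GN22]{GN22} M. Gilboa and N. Nisan. Complexity of public goods games on graphs. arXiv:2207.04238, 2022.

\bibitem[KM26]{KM26} P. Kanellopoulos and T. Melissourgos. Tight inapproximability for generalized circuits. arXiv:2610.26772, 2026.

\bibitem[KS23]{KS23} M. Klimm and M. J. Stahlberg. Complexity of equilibria in binary public goods games on undirected graphs. arXiv:2301.11849, 2023.

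\bibitem[MS21]{MS21} T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. arXiv:2106.02397, 2021.

\bibitem[Pap94]{Pap94} C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{Journal of Computer and System Sciences}, 48(3):498--532, 1994.

\bibitem[PP23]{PP23} C. Papadimitriou and B. Peng. Public goods games in directed networks. \emph{Games and Economic Behavior}, 139:161--179, 2023. Also arXiv:2106.00718.

\bibitem[PS98]{PS98} Y. Peterzil and S. Starchenko. A trichotomy theorem for o-minimal structures. \emph{Proceedings of the London Mathematical Society}, 77(3):481--523, 1998.

\end{thebibliography}

\end{document}
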